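# A Polynomial Lower Bound in Three Variables for Deterministic Conjugate Gradient Methods with Standard Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many rules have been proposed for the parameter of the Dai-Liao conjugate gradient method. We prove a limit on what such rules can achieve. Consider a deterministic descent method with directions $d_k=-g_k+\beta_kd_{k-1}$, where the real number $\beta_k$ may depend arbitrarily on the objective at points whose values are not below the current one. The line search may be exact, Armijo backtracking from a fixed trial step, or a Wolfe or Goldstein search that returns its best trial point. For every such method, every $n\ge3$ and every sufficiently large $\kappa$, there is a $C^\infty$ strongly convex function on $\mathbb R^n$, with condition number at most $\kappa$, on which $\lfloor\kappa^{1/32}\rfloor$ iterations fail to halve the error. The dimension is sharp: for $n=2$, one method of this class needs only $O(\log\kappa)$ iterations. Randomized rules and three-term recurrences are not covered.

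## 1. Introduction and Background Results

We consider the problem

$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$

with a smooth convex objective. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A nonlinear conjugate gradient (CG) method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

Dai and Liao [1] introduced the coefficient

$$\beta_k=\frac{g_k^{\mathrm T}y_{k-1}-t\,g_k^{\mathrm T}s_{k-1}}{d_{k-1}^{\mathrm T}y_{k-1}}.\tag{3}$$

The best choice of $t$ is among the open problems collected by Andrei [2]. Hager and Zhang [3], Dai and Kou [4], and Babaie-Kafaki and Ghanbari [5] let $t$ vary with $k$, and the survey [6] describes many further rules. Our starting point is the paper of Ivanov et al. [7]. They combine Armijo backtracking with

$$\beta_k=\frac{\|g_k\|^2-(\|g_k\|/\|g_{k-1}\|)\,|g_k^{\mathrm T}g_{k-1}|-t_k\,g_k^{\mathrm T}s_{k-1}}{d_{k-1}^{\mathrm T}y_{k-1}},\tag{4}$$

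propose a new $t_k$, and ask for rules that converge faster still.

How fast could the best rule be? Let $\kappa$ be the condition number of a strongly convex objective. In fixed dimension there are reasons to hope for a bound that is polynomial in $\log\kappa$. With exact steps, CG minimizes a quadratic in $n$ iterations [8], and restarted variants have local $n$-step quadratic convergence [9]. The center of gravity method halves the error in $O(n\log\kappa)$ steps [10]. Polylogarithmic dependence on the accuracy is attainable with memory linear in $n$ [11]. It is also attainable locally, under fourth-order growth, by gradient descent with adaptive steps [12].

The lower bounds known to us leave this possibility open.

- The classical bound of order $\sqrt\kappa$ [10] needs a dimension that grows with $\kappa$. Memory lower bounds such as [13] also concern growing dimension.
- The slow CG examples in [10, 14] treat particular formulas for $\beta_k$.
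- The heavy-ball lower bounds in [15, 16] treat constant or predetermined parameters.

We show that the hope fails already for $n=3$. Under Assumption 1 below, every deterministic method (2) needs more than $\lfloor\kappa^{1/32}\rfloor$ iterations to halve the error on some function of condition number at most $\kappa$, provided $\kappa$ is large. The sign and size of $\beta_k$ are restricted only by the descent property. The rule may use the whole history and derivatives of all orders at the iterates, and it may be told the minimizer in advance. To our knowledge, this is the first polynomial lower bound in fixed dimension that allows arbitrary adaptive rules for $\beta_k$.

The proof uses a conservation law. If a level set is a surface of revolution, adding a multiple of the gradient to a direction does not change the angular momentum of that direction about the axis. A direction with enough angular momentum cannot travel far along the axis. We maintain the angular momentum by moving the axis slightly at levels that the method has not yet reached.

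The conservation law is familiar from central force problems and their discretizations [17]. Building the objective during the run is the resisting oracle technique of [10]. Counterexamples built from nested convex level sets appear in [18], and Powell [19] used circling iterates in three variables against the Polak-Ribière method on a nonconvex function.

Section 2 contains the construction and the lower bound. Section 3 treats two variables, including a stronger bound for the particular family (4). Section 4 concludes.

## 2. A Family of Hard Functions and the Lower Bound

Let $\mathscr F(\mu,L)$ consist of the $C^\infty$ functions with $\mu I\preceq\nabla^2f\preceq LI$ on $\mathbb R^n$. Fix $\omega,\sigma\in(0,1)$, $\varphi\in(0,1]$ and $\bar\alpha>0$.

**Assumption 1.** Given $x_0$ and $f\in\mathscr F(\mu,L)$, the method deterministically generates a sequence (2), stopping only if $g_k=0$. It has the following properties.

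(1) Each $d_k$ satisfies $g_k^{\mathrm T}d_k<0$. Either $\alpha_k>0$ is the exact minimizer along $d_k$, or it satisfies

$$f(x_k+\alpha_kd_k)\le f(x_k)+\omega\alpha_kg_k^{\mathrm T}d_k\tag{5}$$

together with at least one of

$$\nabla f(x_k+\alpha_kd_k/\varphi)^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k,\qquad
\alpha_k\ge\bar\alpha\min\left\{1,\frac{|g_k^{\mathrm T}d_k|}{\|d_k\|^2}\right\}.\tag{6}$$

(2) Suppose that $\tilde f\in\mathscr F(\mu,L)$, $\tilde f\ge f$, and $\tilde f=f$ on $\{x:f(x)\ge f(x_k)\}$. Then the runs on $f$ and $\tilde f$ have the same $x_0,\dots,x_k$ and $d_0,\dots,d_k$.

Wolfe and Goldstein steps satisfy the first inequality in (6) with $\varphi=1$. Backtracking from $\bar\alpha$ with ratio $\varphi$ either accepts $\bar\alpha$ or rejects $\alpha_k/\varphi$. In the latter case, convexity gives the first inequality with $\sigma=\omega$.

Part (2) holds when $\beta_k$ is computed from values and derivatives on $\{f\ge f(x_k)\}$ and the line search is one of the following.

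- *Exact search.* The gradient at each accepted point is the same for $\tilde f$ and $f$.
- *Backtracking from a fixed trial step.* Accepted values are unchanged, and raising the objective cannot make a rejected trial acceptable.
- *A deterministic search that returns its best trial point.* All the data it reads are unchanged.

Thus (3) and (4), with backtracking and any deterministic rule for $t_k$ based on the iterates, are covered. A restart may be used whenever descent fails.

We carry out the construction for $n=3$ and write $x=(u,z)\in\mathbb R^2\times\mathbb R$. Let $N$ be a large integer. Constants implied by $\lesssim$ and $\asymp$ depend only on $\omega,\sigma,\varphi$, and $o(1)$ refers to $N\to\infty$, uniformly in the method. Put

$$\eta=\frac1{N^3\log N},\qquad \gamma=\frac\eta{\log N},\qquad T=\frac{N\log N}{(\eta\gamma)^2},\qquad r_*=\Big(\frac T{\eta^2}\Big)^{1/4}.$$

Let $M$ be the least integer with $2^M\ge N^5$, and define

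$$W(r)=1+\eta^2\min\{r,2^M\}^2 .$$

This function is nondecreasing, with $W(2r)\le4W(r)$ and $W(r+2/\eta)\lesssim W(r)$. Up to powers of $\log N$, the numbers $T$, $r_*$ and $W(r_*)$ are of order $N^{13}$, $N^{19/4}$ and $N^{7/2}$. In particular,

$$1/\eta\le r_*=o(2^M),\qquad r_*^2W(r_*)\asymp T,\qquad W(r_*)\ge1/\gamma.\tag{7}$$

Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\Theta(r)=\int_0^r\theta$, and define convex radial functions on $\mathbb R^2$ by

$$\psi_m(v)=\sqrt{1+\Theta(\|v\|)^2}-1\quad(1\le m<M),\qquad \psi_M(v)=\Theta(\|v\|)^2 .$$

A *profile* is a function

$$G(u)=\sqrt{1+\|u-c_0\|^2}-1+\sum_{m=1}^M4^mW(2^m)\,\psi_m\big(2^{-m}(u-c_m)\big)\tag{8}$$

whose centers satisfy

$$\|c_m\|\le1/\eta\quad(0\le m\le M),\qquad \sum_{m=1}^M2^{-m}\|c_m-c_0\|\le2N\eta.\tag{9}$$

We call $c=c_0$ its *axis*.

**Lemma 2.** *Let $G$ be a profile and $r=1+\|u-c\|$. With absolute implied constants, $W(r)\asymp W(\|u\|)$ and*

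$$\nabla^2G(u)\asymp W(r)I,\qquad \|\nabla G(u)\|\asymp\|u-c\|W(r),\qquad G(u)\asymp\|u-c\|^2W(r).\tag{10}$$

*If $R$ is a power of two and $c_m=c$ whenever $2^m\le R$, then $G$ is radial about $c$ on the disc $\|u-c\|\le R$.*

*Proof.* The first claim follows from $\|c\|\le1/\eta$. By (9), the term with index $m\ge1$ vanishes when $\|u-c\|\le2^{m-1}$. This gives the last claim and shows that $G(c)=0$ and $\nabla G(c)=0$.

For $m<M$ we have $\|\nabla^2\psi_m(v)\|\lesssim1/(1+\|v\|)$. These terms therefore contribute at most a constant times

$$\sum_{2^m\le2r}W(2^m)\,2^m/r\lesssim W(r)$$

to the Hessian. The first term of (8) contributes $O(1)$. The last contributes $O(W(2^M))$, and only when $2^M\le2r$.

For the lower bound, use the first term if $\|u-c\|<6$ and the last term if $\|u-c\|\ge3\cdot2^M$. Otherwise choose $m<M$ with $3\le2^{-m}\|u-c\|<6$, and use $\nabla^2\psi_m(v)\gtrsim I$ for $2\le\|v\|\le7$. Integrating the Hessian bounds from $c$ gives the rest of (10). ∎

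Our functions are defined implicitly by $Q(x,f(x))=0$. Initially

$$Q(x,\lambda)=G^0(u)+\frac{(z-T)^2}{2T}-\lambda,$$

where $G^0$ is the profile with all centers at the origin.

A *switch* is specified by a level $\lambda_*$, a scale $R\in\{1,2,4,\dots,2^{M-1}\}$ and a new axis $c'$. It replaces $c_m$ by $c'$ whenever $2^m\le R$. Let $\Delta$ be the new profile minus the old one. In terms of the old centers, put

$$\varepsilon=\frac{\|c'-c\|}R+\sum_{2^m\le R}2^{-m}\|c_m-c\|,\qquad A=C_0\varepsilon R^2W(R),\qquad D=\frac{\delta R^2W(R)}{N^2}.$$

Here $C_0$ is a large absolute constant, and $\delta>0$ is a small constant chosen in Lemma 4.

Fix a $C^\infty$ function $h$ that vanishes on $(-\infty,0]$ and satisfies $0\le h''\le1$, with $h''=1$ on $[1,2]$ and $h''=0$ on $[3,\infty)$. The switch adds to $Q$ the term

$$\theta(\xi)\Delta(u)+Ah(\xi),\qquad \xi=(\lambda_*-\lambda)/D.\tag{11}$$

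Its *window* is the interval of levels $[\lambda_*-3D,\lambda_*]$. A sequence of switches is *legal* if:

- the first has $\lambda_*\le T$, and each later one starts at or below the lower end of the preceding window;
- every new axis has norm at most $1/\eta$;
- the numbers $\|c'-c\|/R$ sum to at most $2N\eta$.

Finally, set

$$\Lambda=N^{14}/\bar\alpha,\qquad \mu=\Lambda/(T\log N),\qquad L=N^{32}\mu.\tag{12}$$

**Lemma 3.** *Fix $\delta>0$ and let $N$ be large. After a legal sequence of switches, the equation $Q(x,f(x))=0$ defines a function with $\Lambda f\in\mathscr F(\mu,L)$. Moreover:*

*(a) $\nabla f(x)$ is the vector $\nu(x)=\nabla_xQ(x,f(x))$ multiplied by a scalar $1+o(1)$.*

*(b) For $d=(w,\zeta)$, we have $d^{\mathrm T}\nabla^2f(x)d\gtrsim W(\|u\|)\|w\|^2+\zeta^2/T$, with an absolute constant.*

*(c) If $f(x)\le T$, then $\|u\|\lesssim r_*$.*

*(d) Each switch can only raise $f$, and it leaves $f$ unchanged on $\{f\ge\lambda_*\}$.*

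*Proof.* A switch deletes the terms with $2^m\le R$ from the sum in (9). It increases the remaining terms by at most $\|c'-c\|/R$ in total. Hence (9) persists, and summing over the switches gives

$$\sum\varepsilon\le4N\eta.\tag{13}$$

In a switch, each center moves by at most $\varepsilon R$. The $m$th term of (8), for $0\le m<M$, has Lipschitz constant $O(2^mW(2^m))$, and its gradient has Lipschitz constant $O(W(2^m))$. It contributes to $\Delta$ near $u$ only if $2^m\le\|u\|+1/\eta$. Therefore

$$|\Delta|\lesssim\varepsilon R^2W(R),\qquad \|\nabla\Delta(u)\|\lesssim\varepsilon R\min\{W(R),W(\|u\|)\}\log N.\tag{14}$$

Since $\varepsilon\log^2N\le1$, it follows that

$$|\Delta|\lesssim A/C_0,\qquad \|\nabla\Delta(u)\|^2\lesssim W(\|u\|)A/C_0.\tag{15}$$

The windows have disjoint interiors, so

$$Q(x,\lambda)=G_\lambda(u)+\frac{(z-T)^2}{2T}+H(\lambda)-\lambda.\tag{16}$$

Here $G_\lambda$ is a convex combination of two consecutive profiles, and $H\ge0$ is the sum of the terms $Ah(\xi)$. By (13) and (15), both $|H'|$ and $|Q_\lambda+1|$ are at most a constant times

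$$\sum A/D\lesssim N^3\eta/\delta=o(1).$$

Thus $f$ is well defined and $C^\infty$, with $\nabla f=\nu/|Q_\lambda|$. This proves (a). Part (c) follows from (7), (10) and (16). For large $C_0$, the term (11) is nonnegative, because $h(\xi)\ge h(1)>0$ wherever $\theta(\xi)\ne0$. It vanishes for $\lambda\ge\lambda_*$, which proves (d).

In a window, the Hessian of $Q$ in the variables $(u,\lambda)$ has the quadratic form

$$w^{\mathrm T}\nabla^2G_\lambda w-\frac{2\theta'(\xi)\,(\nabla\Delta^{\mathrm T}w)\,b}{D}+\frac{\theta''(\xi)\Delta+Ah''(\xi)}{D^2}\,b^2 .$$

We have $h''=1$ wherever $\theta'$ or $\theta''$ is nonzero. By (10) and (15), for large $C_0$ this form is at least $\frac12w^{\mathrm T}\nabla^2G_\lambda w$. Since $A/D^2\le N^2$ for large $N$, it is at most a constant times $W(\|u\|)\|w\|^2+N^2b^2$. Outside the windows, only its first term is present.

Implicit differentiation gives

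$$d^{\mathrm T}\nabla^2f\,d=|Q_\lambda|^{-1}\,\hat d^{\mathrm T}\nabla^2Q\,\hat d,\qquad \hat d=(d,\nabla f^{\mathrm T}d).$$

This proves (b). If $f(x)$ lies in a window, then $\|\nabla f(x)\|^2\lesssim TW(r_*)$ by (c), (7) and (10). Consequently,

$$T^{-1}I\lesssim\nabla^2f\lesssim\big(W(2^M)+N^2TW(r_*)\big)I .$$

The ratio of these bounds is of order $N^{63/2}$ up to a power of $\log N$. Hence $\Lambda f\in\mathscr F(\mu,L)$ for large $N$. ∎

We now let the method determine the switches. Write $x_k=(u_k,z_k)$, let $w_k\in\mathbb R^2$ be the first two coordinates of $d_k$, and put $a\wedge b=a_1b_2-a_2b_1$. The constant $K$ below is chosen in Lemma 4.

> **Algorithm 1: Construction of the hard function.**
>
> **Require:** A method satisfying Assumption 1, and the point $x_0=(1,0,0)$.
>
> 1. Start with no switches and $k=0$.
> 2. Run the method on the current $\Lambda f$ up to $x_k$ and $d_k$. With $c$ the current axis, put
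> $$r=1+\|u_k-c\|,\qquad S=-\nu(x_k)^{\mathrm T}d_k/\|w_k\|.$$
> 3. If $S\le rW(r)/N$, call the step *grazing* and go to Step 5.
> 4. Let $\rho$ be the least number with $\rho\ge r$ and $\rho W(\rho)\ge S$. Let $R$ be the power of two in $[K\rho,2K\rho)$. Switch at level $f(x_k)$ and scale $R$. Take $c'-c$ perpendicular to $w_k$, of length $\eta R$, and oriented so that
> $$|(u_k-c')\wedge w_k|=|(u_k-c)\wedge w_k|+\eta R\|w_k\|.$$
> 5. Increase $k$ by one. If $k<N$, go to Step 2.

By Lemma 3(d) and Assumption 1(2), a switch does not change the iterates and directions already generated.

**Lemma 4.** *There are $K,\delta>0$, depending only on $\omega,\sigma,\varphi$, such that the following hold for large $N$ whenever $x_k$ is reached, $0\le k\le N$.*

*(a) The switches made so far are legal and have scales $R\lesssim r_*$. The level $f(x_k)$ lies at or below the lower end of every window.*

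*(b) The current profile is radial about its axis $c$ near $u_k$.*

*(c) If $k\ge1$, then $|(u_k-c)\wedge w_{k-1}|\ge(2-k/N)\,\gamma\,\|d_{k-1}\|$.*

*(d) Both $f(x_0)-f(x_k)$ and $|z_k|$ are $O(T/\log N)$.*

*Proof.* The claims are clear for $k=0$. Assume them up to some $k<N$. Write $w=w_k$ and $\nu=\nu(x_k)$, and let $G$ be the current profile. Put $p=\beta_kd_{k-1}$, with $p=0$ if $k=0$, and let $a=\|u_k-c\|$. Then $a\ge\gamma$, by (c) or by the choice of $x_0$. From (a), (d) and (10),

$$\nu=\big(\nabla G(u_k),\,(z_k-T)/T\big),\qquad \|\nu\|\asymp rW(r).\tag{17}$$

*Conservation of angular momentum.* By (b), $\nabla G(u_k)$ is parallel to $u_k-c$. Hence

$$|(u_k-c)\wedge w|\ge(2-k/N)\,\gamma\|p\|,\tag{18}$$

because for $k\ge1$ the left side equals $|\beta_k|\,|(u_k-c)\wedge w_{k-1}|$. In particular, $\|p\|\le a\|w\|/\gamma$.

The first two coordinates of $g_k=p-d_k$ now give

$$\Lambda aW(r)\lesssim\|w\|+\|p\|\le2a\|w\|/\gamma .$$

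With (17), this yields $\|g_k\|\lesssim r\|w\|/\gamma$, and therefore

$$\|w\|\gtrsim\Lambda\gamma,\qquad \|d_k\|\lesssim r\|w\|/\gamma,\qquad S\lesssim rW(r)+r/\gamma\lesssim\|\nu\|/\gamma.\tag{19}$$

In particular $w\ne0$, so $S$ is defined. Since $d_k-p$ is parallel to $\nu$, we also have

$$\|d_k\|^2\le\|p\|^2+\big(S\|w\|/\|\nu\|\big)^2.\tag{20}$$

By Lemma 3(c), (7) and (19), we have $r\lesssim r_*$ and $S\lesssim r_*W(r_*)$. If a switch is made, its scale therefore satisfies $R\lesssim r_*=o(2^M)$. Its new axis has norm at most $N\eta2^M\le1/\eta$. The extended sequence is legal, so Lemma 3 applies to the function on which step $k$ is taken.

*Upper bounds on the step.* Put $\ell=\|u_{k+1}-u_k\|$ and $\Gamma_k=f(x_k)-f(x_{k+1})$. By Lemma 3(a),

$$-\nabla f(x_k)^{\mathrm T}s_k=(1+o(1))S\ell .$$

On a fixed fraction of the segment from $u_k$ to $u_{k+1}$, we have $W(\|u\|)\gtrsim W(r+\ell)$. By Lemma 3(b), the second-order Taylor remainder of $f$, taken from either endpoint, is thus at least a constant times $\ell^2W(r+\ell)$. It follows that

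$$\ell\,W(r+\ell)\lesssim S,\qquad \Gamma_k\gtrsim\ell^2W(r).\tag{21}$$

The first inequality uses only $\Gamma_k\ge0$. The second follows from the first and (5), or from expansion at $x_{k+1}$ if the step is exact.

Next, $\alpha_k=\ell/\|w\|\lesssim r_*/(\Lambda\gamma)=o(\bar\alpha)$. Strong convexity and $\Gamma_k\ge0$ also give

$$\alpha_k\le\frac{2|g_k^{\mathrm T}d_k|}{\mu\|d_k\|^2},$$

and $\mu\bar\alpha\to\infty$. So the second inequality in (6) fails. The step is therefore exact or satisfies the first inequality in (6).

*Proof of (b).* After a switch, (21) gives $\ell\lesssim\rho$. The new value of $r$ is at most $r+\ell+\eta R\le C_1\rho$. In a grazing step, (21) shows that $r$ grows by a factor at most $1+C_2/N$. For large $N$, the constants $C_1$ and $C_2$ are independent of $K$ and $\delta$.

Choose $K\ge C_1e^{C_2}$. Then $r\le R$ at all iterates up to the next switch, and Lemma 2 gives (b). Before the first switch, the profile is radial everywhere.

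*Proof of (c).* For a fixed axis, the wedge product with $w$ is the same at $u_k$ and $u_{k+1}$. In a grazing step $S/\|\nu\|\lesssim1/N$, so (20) gives

$$\|d_k\|\le\big(1+O(N^{-2})\big)\|p\| .$$

Together with (18), this proves (c) at $k+1$.

For a switch, we claim that

$$2\gamma S/\|\nu\|\le\eta R.\tag{22}$$

If $\rho\le1/\eta$, then $S\le2\rho$, and (22) follows from $\|\nu\|\gtrsim1$ and $\gamma=o(\eta)$. If $\rho>1/\eta$, then $\eta R\ge K$, while (19) bounds the left side of (22) by a constant independent of $K$ and $\delta$. We enlarge $K$ accordingly and keep it fixed from now on.

By (18), (22) and (20),

$$|(u_k-c')\wedge w|\ge(2-k/N)\,\gamma\big(\|p\|+S\|w\|/\|\nu\|\big)\ge(2-k/N)\,\gamma\|d_k\|,$$

as required.

*Proof of (a).* It remains to show that a step following a switch crosses the new window. By the definition of $\rho$, we have $S\ge\rho W(\rho)/N$.

Let $\bar x$ be the point of the search ray at which the directional derivative is $\sigma$ times its initial value. Let $\bar\ell$ be the distance of its $u$-component from $u_k$. By exactness or (6), $\bar\ell\le\ell/\varphi\lesssim\rho$. Since $f(\bar x)<f(x_k)$, the profile at this level is $G+\theta\Delta$ with $0\le\theta\le1$. Hence

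$$(1-\sigma+o(1))S=\frac{(\nu(\bar x)-\nu)^{\mathrm T}d_k}{\|w\|}\lesssim W(\rho)\bar\ell+\sup\|\nabla\Delta\|+\frac{\bar\ell\,\|d_k\|^2}{T\|w\|^2}.$$

By (13) and (14), the middle term is $O(RW(R)/N^2)=o(S)$. By (19) and $r^2\le W(r)/\eta^2$, the last term is $o(W(r)\bar\ell)$. Thus $\bar\ell\gtrsim S/W(\rho)$.

Now $\Gamma_k\gtrsim S\bar\ell$. This follows from (5), or from $f(x_{k+1})\le f(\bar x)$ if the step is exact. Therefore

$$\Gamma_k\gtrsim\frac{S^2}{W(\rho)}\ge\frac{\rho^2W(\rho)}{N^2}\ge\frac{R^2W(R)}{(2K)^4N^2}.$$

The implied constant does not depend on $\delta$, which affects only how large $N$ must be. Choosing $\delta$ small gives $\Gamma_k\ge3D$.

*Proof of (d).* By (19), (21) and $r^2\le W(r)/\eta^2$,

$$|z_{k+1}-z_k|\lesssim r\ell/\gamma\lesssim\sqrt{\Gamma_k}/(\eta\gamma).$$

The same estimate holds for the earlier steps. With $\Gamma=f(x_0)-f(x_{k+1})$, the Cauchy-Schwarz inequality gives

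$$|z_{k+1}|\lesssim\sqrt{N\Gamma}/(\eta\gamma).$$

On the other hand, $f(x_0)\le T/2+1$, and (16) gives

$$f(x_{k+1})\ge\frac{(z_{k+1}-T)^2}{2T}\ge\frac T2-z_{k+1}.$$

So $\Gamma\le1+|z_{k+1}|$. Both quantities are therefore $O(N/(\eta\gamma)^2)=O(T/\log N)$.

The constant does not grow with $k$, because the induction hypothesis (d) was used only through $|z_k|\le T/2$ in (17). ∎

The lower bound follows after one more switch.

**Theorem 5.** *There is $N_0=N_0(\omega,\sigma,\varphi)$ with the following property. Let $n\ge3$ and $N\ge N_0$. Define $\mu$ and $L$ by (12), so that $L/\mu=N^{32}$, and put $x_0=e_1$ and $x^*=Te_3$, where $e_i$ are the coordinate vectors. For every method satisfying Assumption 1, there is $F\in\mathscr F(\mu,L)$ with minimizer $x^*$ on which the iterates satisfy, for all $k\le N$,*

$$F(x_k)-F(x^*)>\tfrac12\big(F(x_0)-F(x^*)\big),\qquad \|x_k-x^*\|>\tfrac12\|x_0-x^*\|,\qquad \|g_k\|>\tfrac12\|g_0\|.$$

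*Proof.* First let $n=3$ and run Algorithm 1. Step $0$ cannot be grazing, by (20) with $p=0$, so at least one switch occurs. Let $R$ be the largest scale used.

Make a final switch at level $f(x_N)$, with scale $R$ and $c'=0$. It is legal, since $\|c\|\le N\eta R$. It restores the profile $G^0$ and does not change $x_0,\dots,x_N$. Put $F=\Lambda f$.

We have $f(x_N)=(1/2+o(1))T$ and $D\lesssim T/N^2$, so all windows lie above $T/4$. For $0\le\lambda\le T/4$, equation (16) gives

$$Q(x^*,\lambda)=H(\lambda)-\lambda .$$

Here $0\le H(\lambda)=o(T)$, because $H(T)=0$ and $H'=o(1)$. Thus $f(x^*)=o(T)$ and $\nu(x^*)=0$, so $x^*$ is the minimizer.

By Lemma 4(d) and Lemma 3(a), every $k\le N$ satisfies

$$f(x_k)-f(x^*)=(\tfrac12+o(1))T,\qquad \|x_k-x^*\|\ge(1-o(1))T,\qquad \|g_k\|\ge(1-o(1))\Lambda .$$

Since $\|x_0-x^*\|=\sqrt{T^2+1}$ and $\|g_0\|=\sqrt{3/2}\,\Lambda$, the three inequalities follow.

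For $n>3$, add half the squared norm of the extra coordinates to $Q$. Lemma 3 holds with the same proof. The iterates and directions have zero extra coordinates, so the rest of the argument is unchanged. ∎

Taking $N=\lfloor\kappa^{1/32}\rfloor$ gives the statement in the abstract. The data $\mu$, $L$ and $x^*$ are fixed before the method is chosen, so the rule for $\beta_k$ may use all three.

## 3. The Case of Two Variables

Theorem 5 fails in the plane. There the recurrence (2) can reproduce the center of gravity method. We use Grünbaum's theorem [20]: each half-plane whose boundary passes through the centroid of a planar convex body contains at most $5/9$ of its area.

**Proposition 6.** *For $n=2$, there is a method satisfying Assumption 1, using exact steps and the value $\mu$, such that every $f\in\mathscr F(\mu,L)$ satisfies*

$$f(x_k)-f(x^*)\le4(L/\mu)^2(5/9)^{k-1}\big(f(x_0)-f(x^*)\big),\qquad k\ge1.$$

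*Proof.* Put $R=\|g_0\|/\mu$, so that $\|x_0-x^*\|\le R$. Define

$$P_k=\{x:\ \|x-x_0\|\le2R,\ \ g_i^{\mathrm T}(x-x_i)\le0\text{ for }0\le i\le k\}.$$

Let $E_k=f(x_k)-f(x^*)$, and suppose that $E_k>0$. The disc about $x^*$ of radius $\sqrt{2E_k/L}\le R$ lies in $\{f\le f(x_k)\}$, and hence in $P_k$. The centroid $m_k$ of $P_k$ is therefore an interior point, so $g_k^{\mathrm T}(m_k-x_k)<0$.

For $k\ge1$, the vectors $g_k$ and $d_{k-1}$ form an orthogonal basis. Choose $\beta_k$ so that $d_k$ is a positive multiple of $m_k-x_k$. Since $g_{k+1}\perp d_k$, the next cut is along the search line, which passes through $m_k$. By Grünbaum's theorem,

$$2\pi E_k/L\le\operatorname{area}P_k\le4\pi R^2(5/9)^{k-1}.$$

The claim follows from $R^2\le2LE_0/\mu^2$. ∎

This rule cannot be obtained by tuning $t_k$, since $t_k$ disappears from (3) and (4) after an exact step. The same observation gives a much larger lower bound for the family studied in [7], on the class of smooth convex functions.

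**Proposition 7.** *For every $N\ge1$, there are a convex function on $\mathbb R^2$ with $3$-Lipschitz gradient and a starting point with the following property. For every choice of the numbers $t_k$, the method (2), (4), with Armijo backtracking from $\alpha=1$ and $\omega\le1/2$, satisfies*

$$f(x_N)-f(x^*)\ge\frac{\|x_0-x^*\|^2}{25N}.$$

*Proof.* Let $f(a,b)=p(a)+q(b)$. Here $q'(b)$ is the projection of $3b$ onto $[-\sqrt3/2,\sqrt3/2]$, and

$$p'(a)=-\tfrac12+\tfrac23\min\{a-\tfrac32,0\}+\max\{a-2N-\tfrac32,0\}.$$

The minimizer is $x^*=(2N+2,0)$. Start at $x_0=(0,-1/\sqrt3)$, so that $d_0=(3/2,\sqrt3/2)$. We claim that, for $1\le k\le N$,

$$x_k=\Big(k+\frac12,\frac{(-1)^{k-1}}{2\sqrt3}\Big),\qquad g_k=\Big(-\frac12,\frac{(-1)^{k-1}\sqrt3}2\Big),\qquad d_k=\Big(1,\frac{(-1)^k}{\sqrt3}\Big).$$

Along this sequence $g_k^{\mathrm T}d_{k-1}=0$, so $t_k$ has no effect. Formula (4) gives $\beta_1=1/3$ and $\beta_k=1/2$ for $k\ge2$, which reproduces the displayed directions.

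The first unit step decreases $f$ by $7/4$, while $g_0^{\mathrm T}d_0=-3$. Each later one decreases $f$ by $1/2$, while $g_k^{\mathrm T}d_k=-1$. All unit steps are therefore accepted, and the claim follows by induction.

Finally, $f(x_N)-f(x^*)\ge(N+1)/2$ and $\|x_0-x^*\|\le2N+3$. The result follows from $2(2N+3)^2\le25N(N+1)$. ∎

## 4. Conclusion

Within the class described by Assumption 1, no rule for the Dai-Liao parameter, or for $\beta_k$ itself, gives an iteration bound polynomial in $\log\kappa$ once there are three variables. In two variables, a suitable rule for $\beta_k$ gives a logarithmic bound. The obstruction persists when the minimizer is known, because it comes from the directions that the recurrence can form.

The result concerns the worst case, and the hard function depends on the method and on $N$. The threshold $N_0$ is very large and the exponent $1/32$ has not been optimized, so the theorem does not predict iteration counts on test problems.

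The sharp exponent remains open. The proof also leaves out randomized rules, three-term directions, nonmonotone steps, steps too short to satisfy (6), and methods that use information from below the current level. A CG-type method with a polylogarithmic guarantee in dimension three or more must depart from the recurrence (2) or from Assumption 1.
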